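# A Dichotomy for Approximating Symmetrized Matroid Rank Functions by Hypergraph Cut Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetrized rank function of a matroid, also called its connectivity function, is a basic example of a symmetric submodular function. Beideman, Chandrasekaran, Chekuri, and Xu [2] showed that hypergraph cut functions approximate it within a constant factor for uniform and partition matroids, and that some matroids require a polynomial factor. They asked which functions admit good approximations.

We prove a dichotomy for minor-closed classes of matroids representable over a fixed finite field of characteristic $p$. If the class omits some $\mathrm{GF}(p)$-representable matroid, then the symmetrized rank function of each $n$-element member is $O(\log^2 n)$-approximated by a hypergraph cut function. Otherwise, the class has explicit members that require a factor of $\Omega((n/\log n)^{1/4})$. In particular, every proper minor-closed class of binary matroids admits a polylogarithmic approximation. The proof does not use the matroid minors structure theorem. We also show that laminar matroids of constant depth admit a constant-factor approximation, which answers another question from [2].

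**Keywords and phrases** Submodular Functions, Hypergraphs, Matroid Minors, Approximation

## 1 Introduction

Let $M$ be a matroid with ground set $E$ and rank function $r$, and let $n=|E|$. The *symmetrized rank function* of $M$ is
$$\lambda_M(S):=r(S)+r(E\setminus S)-r(E)\quad\forall\,S\subseteq E.$$
The *cut function* of a non-negatively weighted hypergraph on $E$ maps $S$ to the total weight of the hyperedges that meet both $S$ and $E\setminus S$. Its *coverage function* maps $S$ to the total weight of the hyperedges that meet $S$. A function $f:2^E\to\mathbb R_{\ge0}$ is *$\alpha$-hypergraph-approximable* if some hypergraph cut function $d$ satisfies
$$f(S)\le d(S)\le\alpha f(S)\quad\forall\,S\subseteq E.$$
We define *$\alpha$-coverage-approximable* in the same way.

Devanur, Dughmi, Schwartz, Sharma, and Singh [5] proved that graph cut functions approximate every symmetric submodular function within a factor of $n-1$, and asked how much hypergraphs can help. Beideman, Chandrasekaran, Chekuri, and Xu [2] reduced this question to symmetrized matroid rank functions. They obtained a lower bound of $\Omega(n^{1/3}/\log^2 n)$ by counting the matroids of Balcan and Harvey [1], and a constant upper bound for uniform and partition matroids. They asked for a characterization of the constant-approximable functions, and specifically about laminar matroids of constant depth.

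These results do not cover the classical classes of graphic, regular, or binary matroids. The upper bounds rely on the rank depending only on cardinalities. The counting argument fails over a fixed finite field, because a matrix is already a concise description of the matroid. We ask which structural feature of such a matroid prevents its separations from behaving like the cuts of a hypergraph. We show that, up to polylogarithmic factors, a large projective geometry minor is the only obstruction.

### 1.1 Our Results

Throughout, $\mathbb F$ is a finite field of order $q$ and characteristic $p$. Our main result is the following.

▶ **Theorem 1.** *Let $\mathcal M$ be a minor-closed class of $\mathbb F$-representable matroids.*

1. *If $\mathcal M$ omits some $\mathrm{GF}(p)$-representable matroid, then $\lambda_M$ is $O(\log^2 n)$-hypergraph-approximable for every $n$-element $M\in\mathcal M$.*
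2. *Otherwise, for every sufficiently large $n$, there is an $n$-element $M\in\mathcal M$ such that $\lambda_M$ is $\alpha$-hypergraph-approximable only for $\alpha=\Omega((n/\log n)^{1/4})$.*

*The implied constants depend only on $\mathbb F$ and $\mathcal M$.*

The first case includes the graphic, cographic, and regular matroids, and every other proper minor-closed class of binary matroids. The theorem concerns the existence of approximations. We do not know whether its upper bound can be improved to a constant.

The first difficulty is that $\lambda_M$ is a difference of ranks, so a multiplicative approximation of $r$ does not directly approximate $\lambda_M$. We overcome this by also using minors and duals. The resulting reduction holds for all matroids.

▶ **Proposition 2.** *Let $M$ be a matroid on $n\ge2$ elements. If the rank function of every minor of $M$ and of its dual $M^*$ is $\gamma$-coverage-approximable, then $\lambda_M$ is $(80\gamma\log_2 n)$-hypergraph-approximable.*

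The second case of Theorem 1 comes from an explicit construction.

▶ **Theorem 3.** *For every fixed prime $p$ and every sufficiently large $n$, there is an explicit $\mathrm{GF}(p)$-representable matroid $M$ on $n$ elements such that $\lambda_M$ is $\alpha$-hypergraph-approximable only for $\alpha=\Omega((n/\log n)^{1/4})$.*

Most of our work goes into verifying the hypothesis of Proposition 2. We write $\mathrm{PG}(t-1,p)$ for the rank-$t$ projective geometry over $\mathrm{GF}(p)$.

▶ **Theorem 4.** *For every $\mathbb F$ and $t$, there is a constant $C$ with the following property. The rank function of every $\mathbb F$-representable matroid of rank $\rho\ge1$ with no $\mathrm{PG}(t-1,p)$-minor is $C(1+\log_2\rho)$-coverage-approximable.*

Finally, we settle the question about laminar matroids. No representability assumption is needed here.

▶ **Theorem 5.** *The symmetrized rank function of a laminar matroid of depth $D\ge1$ is $(4D\cdot2^D)$-hypergraph-approximable.*

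**Related work and techniques.** Geelen, Gerards, and Whittle [7] stated a structure theorem for minor-closed classes over finite fields. For proper classes of binary matroids, it says that the highly connected members are low-rank perturbations of graphic or cographic matroids. Their structure theory has been applied to codes [14] and to the matroid secretary problem [11].

We do not use that theory, but it suggests our central step: a large clique minor and a large dual clique minor cannot be highly connected to each other unless a projective geometry is present. Section 3.1 proves the version that we need. Its uncrossing step adapts a tangle argument of Geelen and Nelson [8], and its linking step is a variant of one in [6]. The use of Haussler's packing lemma to find small circuits and cocircuits is due to Davies, Hatzel, Knauer, McCarty, and Ueckerdt [4].

The recursion behind Proposition 2 is inspired by hierarchical decompositions of graphs [16, 12]. Chekuri, Ueltzen, and Vondrák [3] use random unions of the parts of a partition, and a related splitting inequality, to study submodular maximization. They also use Reed–Muller matroids to obtain a $\sqrt{\log n}$ gap for pairwise independent distributions. Our lower bound uses polynomial codes in a different range of parameters.

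### 1.2 Preliminaries

We follow Oxley [15] for matroid terminology and standard facts. Logarithms are to base 2. We write $M|X$, $M\backslash X$, and $M/X$ for restriction, deletion, and contraction, and $M(G)$ for the cycle matroid of a graph $G$.

We have $\lambda_{M^*}=\lambda_M$. If $N$ is a minor of $M$, then $\lambda_N(Z\cap E(N))\le\lambda_M(Z)$. The two sides differ by at most one when only one element is removed. For disjoint sets $Z_1,Z_2$, let
$$\kappa_M(Z_1,Z_2):=\min\{\lambda_M(Z):Z_1\subseteq Z\subseteq E\setminus Z_2\}.$$
Tutte's linking theorem says that for each $e\notin Z_1\cup Z_2$, either deleting or contracting $e$ preserves $\kappa_M(Z_1,Z_2)$.

A *word* of a represented matroid is a vector in the row space of its matrix. Cocircuits are the minimal supports of nonzero words. The words of $M^*$ are the vectors orthogonal to all words of $M$. Deleting an element forgets its coordinate. Contracting an element keeps only the words that vanish there, and then forgets the coordinate. Every representation of $M(G)$ is equivalent, under row operations and column scaling, to a signed incidence matrix of $G$.

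We need two further results.

▶ **Theorem 6** (Geelen and Whittle [9]). *For every $\mathbb F$ and $m$, there is a constant $c_m\ge1$ such that every simple $\mathbb F$-representable matroid $M$ with $|E(M)|>c_m\,r(M)$ has an $M(K_m)$-minor.*

▶ **Theorem 7** (Haussler [10]; see also [13]). *For every $c$, there is a constant $c'$ with the following property. Let $S_1,\dots,S_N$, where $N\ge2$, be subsets of a finite set $\Omega$ with non-negative weights $w$. Suppose that for every nonempty $Y\subseteq\Omega$, there are at most $c|Y|$ distinct sets $S_i\cap Y$. Then $w(S_i\triangle S_j)\le c'w(\Omega)/N$ for some $i\ne j$.*

Theorem 7 is the packing lemma for a linear shatter function. The weighted form follows from the unweighted one by duplicating points and taking limits.

### 1.3 Proof of Proposition 2

We split $M$ into $M|R$ and $M/R$ for a random set $R$, and use a hypergraph to account for the connectivity that is lost. The first lemma chooses $R$.

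▶ **Lemma 8.** *Let $f$ be a symmetric submodular function on a set $E$ of size $n\ge2$. There is a partition of $E$ into parts of size at most $n/2$ such that a uniformly random union $R$ of parts satisfies*
$$\mathbb E f(A\cap R)=\mathbb E f(A\setminus R)\le f(A)\quad\text{whenever }|A|\le n/2.$$

**Proof.** Among all partitions into parts of size at most $n/2$, choose one that minimizes $\mathbb E f(R)$. The equality holds because $R$ and $E\setminus R$ have the same distribution.

Let $0<|A|\le n/2$. Form a new partition by removing the elements of $A$ from their parts and making $A$ a part. The objective value of this partition is
$$\tfrac12\mathbb E f(R\setminus A)+\tfrac12\mathbb E f(R\cup A)=\mathbb E f(R\cup A),$$
by symmetry of $f$. Minimality gives $\mathbb E f(R\cup A)\ge\mathbb E f(R)$. Now take expectations in $f(A\cap R)+f(A\cup R)\le f(A)+f(R)$. ◀

Next, we bound the loss by rank functions of minors.

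▶ **Lemma 9.** *For $R\subseteq E$, let*
$$\ell_R(S):=\lambda_M(S)-\lambda_{M|R}(S\cap R)-\lambda_{M/R}(S\setminus R).$$
*There are minors $N_1$ of $M$ and $N_2$ of $M^*$ such that the function $g_R(S):=\sum_{i=1}^2r_{N_i}(S\cap E(N_i))$ satisfies*
$$0\le\ell_R(S)\le g_R(S)\le\lambda_M(S\setminus R)+\lambda_M(S\cap R)\quad\forall\,S\subseteq E.$$

**Proof.** Let $\Delta(S):=r(S)+r(R)-r(S\cap R)-r(S\cup R)\ge0$. Expanding the definitions gives $\ell_R(S)=\Delta(S)+\Delta(E\setminus S)$.

Let $I$ be a basis of $M/R$, and let $N_1:=(M/I)\backslash R$. Put $A:=S\setminus R$ and
$$g_1(S):=r_{N_1}(S\cap E(N_1))=r(A\cup I)-|I|.$$
By submodularity,
$$\Delta(S)\le r(A)+r(R)-r(A\cup R)\le r(A\cup I)+r(R)-r(E)=g_1(S).$$
The set $E\setminus A$ contains $R\cup(I\setminus A)$, which has rank $r(E)-|A\cap I|$. Hence
$$g_1(S)\le r(A)-|A\cap I|\le\lambda_M(A).$$

Apply the same argument to $M^*$ and $E\setminus R$ to obtain $N_2$ and $g_2$. The formula $r^*(X)=|X|+r(E\setminus X)-r(E)$ shows that the dual version of $\Delta(S)$ equals $\Delta(E\setminus S)$. Thus $\Delta(E\setminus S)\le g_2(S)\le\lambda_M(S\cap R)$. Adding the two bounds proves the lemma. ◀

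▶ **Lemma 10.** *If $c$ is a coverage function, then $S\mapsto\min\{c(S),c(E\setminus S)\}$ is $4$-hypergraph-approximable.*

**Proof.** Let $c$ be given by nonempty hyperedges $e$ with weights $w_e$. We may assume that their total weight $W$ is positive. For each ordered pair $(e,e')$, create the hyperedge $e\cup e'$ with weight $2w_ew_{e'}/W$. Let $d$ be the resulting cut function.

Put $a:=c(S)$ and $b:=c(E\setminus S)$, so that $a+b\ge W$. The pairs in which $e$ meets $S$ and $e'$ meets $E\setminus S$ give $d(S)\ge2ab/W\ge\min\{a,b\}$. If $e\cup e'$ is cut, then $e$ or $e'$ meets $S$, so $d(S)\le4a$. Similarly, $d(S)\le4b$. ◀

**Proof of Proposition 2.** We construct a cut function $d_M$ with $\lambda_M\le d_M\le(80\gamma\log n)\lambda_M$ by induction on $n$. For $n=1$, take $d_M=0$.

Let $R$ be the random set from Lemma 8 for $\lambda_M$. The function $g_R$ is $\gamma$-coverage-approximable, and $\ell_R$ is symmetric. Lemmas 9 and 10 therefore give a cut function $d_R$ with
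$$\ell_R(S)\le d_R(S)\le4\gamma\min\{g_R(S),g_R(E\setminus S)\}.$$
Applying Lemmas 8 and 9 to the smaller of $S$ and $E\setminus S$ yields $\mathbb E\,d_R(S)\le8\gamma\lambda_M(S)$.

Let $n_R:=\max\{|R|,n-|R|\}$. The squares of the part sizes sum to at most $n^2/2$, so $|R|$ has variance at most $n^2/8$. Thus $\mathbb E\,n_R\le n/2+n/\sqrt8\le6n/7$.

Now condition on $R\notin\{\emptyset,E\}$. This event has probability at least $1/2$, and the conditioning does not increase $\mathbb E\,n_R$. Under the conditional distribution, define
$$d_M(S):=\mathbb E\big[d_R(S)+d_{M|R}(S\cap R)+d_{M/R}(S\setminus R)\big].$$
This is a hypergraph cut function, and $d_M\ge\lambda_M$. Since $\ell_R\ge0$, induction and Jensen's inequality give
$$d_M(S)\le\big(16\gamma+80\gamma\log(6n/7)\big)\lambda_M(S)\le(80\gamma\log n)\lambda_M(S).$$
◀

## 2 Lower Bound

In this section, we prove Theorem 3. Up to a constant factor, a random line in a finite plane cuts each hyperedge at least as often as a random grid of similar size. We construct a matroid in which grids have much larger rank than lines.

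**Proof of Theorem 3.** Let $Q=p^j$, $\mathbb K=\mathrm{GF}(Q)$, and $h=\lfloor\sqrt Q\rfloor$. Let $\mathcal P$ be the space of polynomials in $\mathbb K[x,y]$ of degree less than $h$ in each variable. Fix $\mathrm{GF}(p)$-linear coordinates $\theta_1,\dots,\theta_j$ on $\mathbb K$.

For each $z\in\mathbb K^2$ and $i\in[j]$, take the $\mathrm{GF}(p)$-linear functional $\varphi\mapsto\theta_i(\varphi(z))$ on $\mathcal P$. Let $M$ be the matroid represented by two copies of this list of functionals. It has $2jQ^2$ elements.

For $Y\subseteq\mathbb K^2$, let $\widehat Y$ consist of the elements of the first copy that are indexed by points of $Y$. The second copy spans $M$, so
$$\lambda_M(\widehat Y)=r(\widehat Y)=j\cdot\dim_{\mathbb K}\{\varphi|_Y:\varphi\in\mathcal P\}.$$
Let $L$ be a uniformly random affine line. Let $G$ be a uniformly random translate of $A\times A$, for a fixed set $A\subseteq\mathbb K$ of size $h$. Restrictions to a line have degree at most $2h-2$, while every function on $G$ can be interpolated in $\mathcal P$. Therefore
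$$\lambda_M(\widehat L)\le2hj\qquad\text{and}\qquad\lambda_M(\widehat G)=h^2j.$$

We claim that every hyperedge $e$ satisfies
$$\Pr[\widehat G\text{ cuts }e]\le4\Pr[\widehat L\text{ cuts }e].\tag{1}$$
Let $Y$ be the set of points $z$ such that $e$ meets $\widehat{\{z\}}$. If $Y=\emptyset$, or if $e\subseteq\widehat{\{z\}}$ for some $z$, then both sides are zero. Assume otherwise, and put $\mu:=|Y|/Q$. By the union bound, the left side of (1) is at most $\min\{1,\mu\}$.

A point lies on $L$ with probability $1/Q$. Two distinct points both lie on $L$ with probability $1/(Q(Q+1))$. Hence $|L\cap Y|$ has mean $\mu$ and second moment at most $\mu+\mu^2$. This gives
$$\Pr[L\cap Y\ne\emptyset]\ge\frac{\mu}{1+\mu}\ge\frac12\min\{1,\mu\}.$$
At least $Q+1$ lines meet $Y$, and at most one line satisfies $e\subseteq\widehat L$. So at least half of the lines that meet $Y$ cut $e$. This proves (1).

If $\lambda_M\le d\le\alpha\lambda_M$ for a cut function $d$, then
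$$h^2j\le\mathbb E\,d(\widehat G)\le4\,\mathbb E\,d(\widehat L)\le8\alpha hj.$$
Thus $\alpha\ge h/8$. For general $n$, choose the largest $j$ with $2jp^{2j}\le n$, and add loops to the second copy to reach $n$ elements. Then $h=\Omega((n/\log n)^{1/4})$. ◀

## 3 Upper Bounds

In Sections 3.1–3.3, the field $\mathbb F$ and the integer $t$ are fixed, and all matroids are $\mathbb F$-representable. Constants may depend on $\mathbb F$ and $t$.

Coverage approximations will be built from cocircuits of small weight. We show that a matroid without such cocircuits has a dual clique minor. A dense matroid has a clique minor by Theorem 6. We begin by proving that these two minors, when suitably linked, produce a projective geometry.

### 3.1 Cliques Linked to Dual Cliques

For a matrix $P$, write $P(A,B):=\sum_{u\in A,\,v\in B}P_{uv}$.

▶ **Lemma 11.** *Let $P$ be a matrix over $\mathbb F$ of rank greater than $2ph+pq^{2h}$. There are pairwise disjoint row sets $A_1,\dots,A_h$ and pairwise disjoint column sets $B_1,\dots,B_h$, each of size $p$, such that $P(A_i,B_j)\ne0$ if and only if $i=j$.*

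**Proof.** Suppose that fewer than $h$ pairs have been chosen. Classify the unused rows $u$ by their values $P(u,B_j)$, and the unused columns $v$ by their values $P(A_j,v)$. This divides the unused submatrix into at most $q^{2h}$ blocks. Some block has rank at least $p+1$.

Since $\mathbb F$ has characteristic $p$, any $p$ rows of this block have sum zero against every earlier $B_j$. The same holds for columns. It therefore suffices to find a $p\times p$ submatrix of the block whose entries have nonzero sum.

Suppose that there is none. For distinct rows $u,u'$ and distinct columns $v,v'$ of the block, fix $p-1$ other rows and $p-1$ other columns. The alternating sum over the four resulting submatrices gives
$$P_{uv}-P_{u'v}-P_{uv'}+P_{u'v'}=0.$$
The block then has rank at most two, a contradiction. ◀

▶ **Lemma 12.** *There is a positive integer $k$ with the following property. Suppose that $Z_1,Z_2\subseteq E(M)$ are disjoint, that $M|Z_1$ and $M^*|Z_2$ are both isomorphic to $M(K_{a,a})$ for some $a$, and that $\kappa_M(Z_1,Z_2)\ge k$. Then $M$ has a $\mathrm{PG}(t-1,p)$-minor.*

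**Proof.** We first remove each element $e\notin Z_1\cup Z_2$ while preserving $M|Z_1$, $M^*|Z_2$, and $\kappa_M(Z_1,Z_2)$.

- If $e\in\mathrm{cl}_M(Z_1)$, delete it. By orthogonality, $e\notin\mathrm{cl}_{M^*}(Z_2)$, so both restrictions are preserved. The connectivity is preserved because $\lambda_{M\backslash e}(Z)=\lambda_M(Z\cup\{e\})$ for $Z\supseteq Z_1$.
- If $e\in\mathrm{cl}_{M^*}(Z_2)$, contract it. This case is dual to the first.
- Otherwise, both operations preserve both restrictions. Choose one by Tutte's linking theorem.

We may therefore assume that $E=Z_1\cup Z_2$ and $\lambda_M(Z_1)\ge k$. In particular, $2a>k$.

Identify $Z_i$ with the edge set of an oriented copy $G_i$ of $K_{a,a}$ on a vertex set $V_i$. For a function $x$ on vertices, let $(\partial x)_{uv}:=x_u-x_v$. After scaling columns, the words of $M|Z_1$ are the vectors $\partial x$ with $x\in\mathbb F^{V_1}$. Likewise, the words of $M^*|Z_2$ are the vectors $\partial y$ with $y\in\mathbb F^{V_2}$.

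For each $x$, choose a word $(\partial x,z)$ of $M$ and set $\beta(x,y):=\langle z,\partial y\rangle$. A vector $(0,z')$ is a word of $M$ exactly when $z'$ is orthogonal to every $\partial y$. Hence $\beta$ is a well-defined bilinear form, and the words of $M$ are exactly
$$\{(\partial x,z):\langle z,\partial y\rangle=\beta(x,y)\text{ for all }y\}.\tag{2}$$
In other words, $z$ is a flow in $G_2$ with net outflow $\beta(x,\mathbf 1_v)$ at each vertex $v$.

Let $P$ be the matrix of $\beta$. We have $\beta(x,\cdot)=0$ exactly when $(\partial x,0)$ is a word. Consequently,
$$\operatorname{rank}P=r(Z_1)-\big(r(E)-r(Z_2)\big)=\lambda_M(Z_1)\ge k.$$

Let $H$ be a $t\times s$ matrix with entries in $\{0,\dots,p-1\}$ that represents $\mathrm{PG}(t-1,p)$. For large $k$, Lemma 11 applies with $h=qpts$. At least $pts$ of its pairs $(A_l,B_l)$ have the same value $\theta=P(A_l,B_l)\ne0$. Allocate $H_{ij}$ of these pairs to each position $(i,j)$, using no pair twice. Let $U_i$ be the union of the row sets allocated in row $i$. Let $Y_j$ be the union of the column sets allocated in column $j$. Then
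$$P(U_i,Y_j)=\theta H_{ij}.\tag{3}$$

We next make these sets connected. For each $j$ and each side of $G_2$, add to $Y_j$ a set of $p$ unused vertices $v$ of that side that share the same vector $(P(U_i,v))_{i\le t}$. This preserves (3). Then enlarge each $U_i$ in the same way, using the enlarged sets $Y_j$.

For large $k$, and hence large $a$, this is possible and leaves unused vertices on both sides of both graphs. Let $U_0$ and $Y_0$ be the sets of unused vertices. Each $U_i$ and each $Y_j$, including $U_0$ and $Y_0$, now induces a connected subgraph. For each $j\ge1$, choose an edge $e_j$ between $Y_j$ and $Y_0$. Take the following minor.

- In $Z_1$, contract the edges inside the sets $U_i$, and delete all others.
- In $Z_2$, delete the edges inside the sets $Y_j$, keep $e_1,\dots,e_s$, and contract all others.

The contractions in $Z_1$ force $x$ in (2) to take a constant value $x_i$ on each $U_i$. We may normalize $x_0=0$. The contractions in $Z_2$ force
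$$z(e_j)=\pm\beta(x,\mathbf 1_{Y_j})=\pm\theta\sum_{i=1}^tx_iH_{ij},$$
where the sign depends only on the orientation of $e_j$.

Every choice of $x_1,\dots,x_t$ occurs. Indeed, the prescribed outflows sum to $\beta(x,\mathbf 1)=0$. After the values $z(e_j)$ are fixed, the remaining outflows sum to zero on each connected set $Y_j$, including $Y_0$, and can be routed inside it. The minor is thus represented by $H$, up to column scaling. ◀

Fix $k$ from Lemma 12. We now pass from restrictions to minors.

▶ **Lemma 13.** *The following holds for all sufficiently large $m$. Let $N$ be a minor of $M$ whose ground set has a partition $(X_1,X_2)$ with $N|X_1\cong N^*|X_2\cong M(K_m)$. Let $r_1$ and $r_2$ be the rank functions of $N|X_1$ and $N^*|X_2$. Call a set $Z$ separating if*
$$r_1(X_1\setminus Z)\le k\quad\text{and}\quad r_2(X_2\cap Z)\le k.$$
*If $\lambda_M(Z)\ge k$ for every separating $Z$, then $M$ has a $\mathrm{PG}(t-1,p)$-minor.*

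**Proof.** Write $N=M/C\backslash D$. Perform these contractions and deletions one at a time for as long as one of them preserves the hypothesis. We may then assume that each remaining operation destroys it.

In every bipartition of the edges of $K_m$, one class is connected and spanning. Since connectivity does not increase in minors,
$$\lambda_M(Z)\le k\ \Longrightarrow\ \min\{r_i(X_i\cap Z),\,r_i(X_i\setminus Z)\}\le k\quad(i=1,2).\tag{4}$$

Call a separating set *tight* if its $\lambda_M$-value is $k$. We claim that tight sets are closed under union and intersection. If $Y$ is the union or the intersection of two tight sets, then $r_1(X_1\setminus Y)\le2k$ and $r_2(X_2\cap Y)\le2k$. For $m>3k+1$, (4) shows that $Y$ is separating whenever $\lambda_M(Y)\le k$. Hence $\lambda_M(Y)\ge k$ in all cases. Submodularity forces equality for both the union and the intersection, which proves the claim.

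Suppose that $C\cup D\ne\emptyset$. Removing an element $e\in C\cup D$ in the prescribed way creates a separating set $Z_e$ of connectivity less than $k$. Both $Z_e$ and $Z_e\cup\{e\}$ are therefore tight in $M$. Put
$$A:=\bigcap_eZ_e,\qquad B:=E(M)\setminus\bigcup_e\big(Z_e\cup\{e\}\big).$$
Both sets avoid $C\cup D$, and both $A$ and $E(M)\setminus B$ are tight. If $C\cup D=\emptyset$, put $A:=X_1$ and $B:=X_2$ instead.

In either case, $r_1(X_1\setminus A)\le k$. So $A$ contains all edges of a complete subgraph of $K_m$ on $m-2k$ vertices. In a representation of $M$, the space $W:=\operatorname{span}(A)\cap\operatorname{span}(C)$ has dimension at most $k$. The vectors of $A$ represent $N|A$ modulo $W$.

Split the vertices of the complete subgraph into two halves. After scaling, each edge $uv$ from the first half to the second has a vector of the form
$$x_u-x_v+g_{uv},\qquad g_{uv}\in W,$$
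for suitable vectors $x_u$. There are at most $q^k$ possible labels $g_{uv}$. For large $m$, the bipartite Ramsey theorem gives a copy of $K_{k+1,k+1}$ whose edges all have the same label $g$. Let $Z_1$ be its edge set.

The vectors $(x_u+g)-x_v$ satisfy the dependencies of all cycles of this copy. Its forests are independent, since they are independent modulo $W$. Hence $M|Z_1\cong M(K_{k+1,k+1})$. The same argument for $M^*$, $B$, and $D$ gives a set $Z_2\subseteq X_2$ with $M^*|Z_2\cong M(K_{k+1,k+1})$.

We have $r_i(Z_i)=2k+1$. By (4), every set $Z$ with $Z_1\subseteq Z\subseteq E(M)\setminus Z_2$ and $\lambda_M(Z)\le k$ is separating. Thus $\kappa_M(Z_1,Z_2)\ge k$, and Lemma 12 applies. ◀

### 3.2 Light Cocircuits

The next lemma is a weighted form of the packing argument in [4].

▶ **Lemma 14.** *For every $s$, there is a constant $b_s$ with the following property. If $M$ has rank $\rho\ge1$ and no $M(K_s)^*$-minor, then for all weights $w\ge0$, it has a cocircuit of weight at most $b_sw(E)/\rho$.*

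**Proof.** We may assume that $\rho\ge4$ and $w(E)>0$. Take a standard representation $[\mathrm{Id}\mid A]$ with rows indexed by a basis $B$. At least $\rho/2$ elements of $B$ have weight at most $2w(E)/\rho$. Associate with each such element $b$ the set
$$S_b:=\{(e,A_{be}):e\in E\setminus B\}\subseteq(E\setminus B)\times\mathbb F,$$
and give each pair $(e,a)$ the weight $w(e)$.

For nonempty $Y\subseteq E\setminus B$, the rows of $A$ restricted to $Y$ represent a minor of $M^*$ of rank at most $|Y|$. Apply Theorem 6 to its simplification. It follows that there are at most $qc_s|Y|$ distinct restricted rows.

Theorem 7 therefore applies to the sets $S_b$. It gives two of the chosen rows that differ on columns of $A$ of total weight $O(w(E)/\rho)$. Their difference in $[\mathrm{Id}\mid A]$ is a nonzero word whose support has weight $O(w(E)/\rho)$. This support contains a cocircuit. ◀

Call a matroid *$L$-dense* if it is simple and
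$$|U|\ge L\big(r(E)-r(E\setminus U)\big)\quad\forall\,U\subseteq E.$$
The following is the main lemma of this section.

▶ **Lemma 15.** *There are constants $K,L\ge2$ with the following property. Let $M$ be an $L$-dense matroid of rank $\rho\ge K$ with no $\mathrm{PG}(t-1,p)$-minor. For all weights $w\ge0$ and every independent set $I$ with $|I|\le\rho/2$, the matroid $M/I$ has a cocircuit of weight at most $Kw(E)/\rho$.*

**Proof.** Choose $m\ge20k$ large enough for Lemma 13, and an integer $s>2c_m+1$. Put
$$K:=\max\{18k,\,8b_s\},\qquad L:=16\big(s^2+c_mq^{s^2}+1\big).$$
The case $w(E)=0$ is trivial, so scale $w$ to have $w(E)=\rho$. Suppose for contradiction that every cocircuit of $M/I$ has weight greater than $K$.

*Step 1: A set that small separations cannot split.* For $U\subseteq E$, let $M_U:=M/(I\cup(E\setminus U))$, and let $\sigma(U)$ be its rank. Define
$$\varphi(U):=8\sigma(U)-w(U)-r(U).$$
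For every $Z\subseteq E$, comparing connectivity in the minors $M_U$ and $M|U$ with connectivity in $M$ gives
$$\begin{aligned}
\sigma(U\cap Z)+\sigma(U\setminus Z)&\ge\sigma(U)-\lambda_M(Z),\\
r(U\cap Z)+r(U\setminus Z)&\le r(U)+\lambda_M(Z).
\end{aligned}$$
Hence
$$\varphi(U\cap Z)+\varphi(U\setminus Z)\ge\varphi(U)-9\lambda_M(Z).\tag{5}$$

Choose an inclusion-minimal set $U$ with $\varphi(U)\ge-9k$ and $r(U)\ge18k$. Such a set exists because $\varphi(E)\ge2\rho$. If $\lambda_M(Z)\le k$, then (5) shows that one of $U\cap Z$ and $U\setminus Z$ has $\varphi$-value at least $-9k$. Minimality therefore implies
$$\lambda_M(Z)\le k\ \Longrightarrow\ \min\{r(U\cap Z),\,r(U\setminus Z)\}<18k.\tag{6}$$
We also have $8\sigma(U)\ge w(U)+r(U)/2$. In particular, $\sigma(U)\ge1$ and $w(U)\le8\sigma(U)$. Since $\sigma(U)\le r(E)-r(E\setminus U)$, density gives
$$|U|\ge L\sigma(U)\ge Lr(U)/16.\tag{7}$$

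*Step 2: A clique and a dual clique in one minor.* Every cocircuit of $M_U$ is a cocircuit of $M/I$, and so has weight greater than $8b_s$. By Lemma 14, $M_U$ has an $M(K_s)^*$-minor. Write it as $(M/J)|X$, where $X\subseteq U$ spans $M/J$. Both $|X|$ and the rank of $M/J$ are at most $s^2$.

Modulo $\operatorname{span}(J)$, the vectors of $U\setminus X$ take at most $q^{s^2}$ values. Let $T\subseteq U\setminus X$ be a largest class of elements with the same value. By (7) and the choice of $L$, we have $|T|>c_mr(U)$. Since $M$ is simple, Theorem 6 gives an $M(K_m)$-minor of $M|T$.

The set $T$ has rank at most one in $M/J$. Thus the dual of $N':=(M/(J\cup T))|X$ has rank at most $s$. It is also simple. Indeed, after any two elements are removed from $X$, the rest still span $X$ in $M/J$, and hence in $M/(J\cup T)$. Since $\binom s2>c_ms$, the dual of $N'$ has an $M(K_m)$-minor. So $M/T$ has an $M(K_m)^*$-minor on a subset of $X$.

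Write these two minors as
$$(M|T)/C_1\backslash D_1\qquad\text{and}\qquad(M/T)/C_2\backslash D_2,$$
with ground sets $X_1,X_2\subseteq U$. We may choose these expressions so that $X_1\cup C_1$ spans $T$ and $C_2$ is independent in $M/T$. Let $N:=M/(C_1\cup C_2)\backslash(D_1\cup D_2)$.

Contracting $C_2$ does not change $M|T$, so $N|X_1\cong M(K_m)$. Since $X_1\cup C_1$ spans $T$, we have $N/X_1\cong M(K_m)^*$. Equivalently, $N^*|X_2\cong M(K_m)$.

*Step 3: The two minors are linked.* Let $Z$ be separating in the sense of Lemma 13. Then
$$r(U\cap Z)\ge r_1(X_1\cap Z)\ge m-1-k\ge18k.$$
A simple graph of rank at most $k$ has at most $\binom{k+1}2$ edges, so $|X_2\cap Z|\le\binom{k+1}2$. Therefore
$$r(U\setminus Z)\ge r_{N/X_1}(X_2\setminus Z)\ge\binom{m-1}2-\binom{k+1}2\ge18k.$$
By (6), $\lambda_M(Z)>k$. Lemma 13 now gives a $\mathrm{PG}(t-1,p)$-minor of $M$, a contradiction. ◀

### 3.3 Minor-Closed Classes

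We now prove Theorems 4 and 1. For non-negative weights $\nu$ on the subsets of $E$, write $\nu(f):=\sum_A\nu_Af(A)$.

**Proof of Theorem 4.** Let $K$ and $L$ be as in Lemma 15, and let $\alpha:=(K+L)(1+\log\rho)$. It suffices to find, for each $\nu\ge0$, a coverage function $c$ with
$$c\ge r\qquad\text{and}\qquad\nu(c)\le\alpha\,\nu(r).\tag{8}$$
To see this, consider the polyhedron of all set functions that dominate some coverage function $c\ge r$. It is closed upward. If it did not contain $\alpha r$, a separating hyperplane would give weights $\nu\ge0$ for which (8) is impossible.

We prove (8) by induction on $\rho$. We may assume that $M$ is simple. Indeed, $\nu$ transfers to the simplification, and a coverage function transfers back by replacing each element with its parallel class.

Choose $Z\subseteq E$ to maximize $|Z|-Lr(Z)$. Comparing $Z$ with its subsets shows that $M|Z$ is $L$-dense. Comparing it with $Z\cup S$ gives $|S\setminus Z|\le Lr(S)$. The function $S\mapsto|S\setminus Z|$ is thus a coverage function of $\nu$-cost at most $L\nu(r)$, and
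$$r(S)\le|S\setminus Z|+r(S\cap Z).$$

Let $\rho':=r(Z)$. If $\rho'<K$, we finish by adding the hyperedge $Z$ with weight $K$, at cost at most $K\nu(r)$.

Otherwise, choose a basis $B_A$ of $A\cap Z$ for each $A\subseteq E$, and put $w:=\sum_A\nu_A\mathbf 1_{B_A}$. Then $w(Z)\le\nu(r)$. Start with $I=\emptyset$. For $j=1,\dots,\lceil\rho'/2\rceil$, use Lemma 15 to choose a cocircuit $D_j$ of $(M|Z)/I$ with $w(D_j)\le Kw(Z)/\rho'$, and add one element of $D_j$ to $I$.

Contracting an element of a cocircuit lowers the rank of a set by at most one. It leaves the rank unchanged if the set avoids the cocircuit. So the final matroid $N:=(M|Z)/I$ satisfies
$$r(S\cap Z)\le r_N(S\cap E(N))+\big|\{j:S\cap D_j\ne\emptyset\}\big|.$$

The last term is a coverage function. Each $D_j$ is a cocircuit of $M|Z$, so a set $A$ meets $D_j$ only if $B_A$ does. The $\nu$-cost of this term is therefore at most $\sum_jw(D_j)\le K\nu(r)$.

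Finally, $N$ has rank between $1$ and $\rho/2$, and $r_N(S\cap E(N))\le r(S)$. By induction, the first term is dominated by a coverage function of $\nu$-cost at most $(K+L)(\log\rho)\,\nu(r)$. The sum of the three coverage functions satisfies (8). ◀

**Proof of Theorem 1.** The second case is Theorem 3. For the first case, recall that every $\mathrm{GF}(p)$-representable matroid is a minor of some projective geometry over $\mathrm{GF}(p)$. Let $N\notin\mathcal M$ be $\mathrm{GF}(p)$-representable, and choose $t$ so that both $N$ and $N^*$ are minors of $\mathrm{PG}(t-1,p)$.

For $M\in\mathcal M$, neither $M$ nor $M^*$ has a $\mathrm{PG}(t-1,p)$-minor. By Theorem 4, the hypothesis of Proposition 2 holds with $\gamma=O(\log n)$. ◀

### 3.4 Laminar Matroids

A laminar matroid of depth $D$ is defined by capacity constraints on a laminar family whose chains have at most $D$ members. Depth zero gives a free matroid. A laminar matroid of depth $D$ is a direct sum of truncations of laminar matroids of depth $D-1$, where trivial truncations are allowed.

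**Proof of Theorem 5.** Let $c$ be a coverage function with weights $w_e$, and let $b>0$. Sample each hyperedge $e$ independently with probability $1-\exp(-w_e/b)$. The union of the sampled hyperedges meets $S$ with probability $1-\exp(-c(S)/b)$. Hence $2b(1-\exp(-c(S)/b))$ is a coverage function, and it lies between $\min\{c(S),b\}$ and $2\min\{c(S),b\}$. By induction, laminar rank functions of depth $D$ are $2^D$-coverage-approximable.

We prove the theorem by induction on $D$, starting from $\lambda_M=0$ at depth zero. Symmetrized rank functions add over direct sums. So let $M$ be the truncation to rank $b$ of a laminar matroid $N$ of depth $D-1$ and rank $b+a$. Then
$$\lambda_M(S)=\min\{r_N(S),\ r_N(E\setminus S),\ b,\ \lambda_N(S)+a\}.$$
Let $h(S):=\min\{r_N(S),r_N(E\setminus S),a,b\}$. The function $\min\{r_N,a,b\}$ is a laminar rank function of depth $D$. By Lemma 10, $h$ is $(4\cdot2^D)$-hypergraph-approximable.

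If $a\ge b$, then $\lambda_M=h$. If $a<b$, then $\lambda_N\le2b$, and the formula for $\lambda_M$ gives
$$\max\{\lambda_N/2,\ h\}\le\lambda_M\le\lambda_N+h.$$
Adding the approximations of $\lambda_N$ and $h$ yields the factor $2\cdot4(D-1)2^{D-1}+4\cdot2^D=4D\cdot2^D$. ◀

## 4 Conclusion

For minor-closed classes over a fixed finite field, the hypergraph approximation factor is either at most polylogarithmic or at least polynomial. The polynomial case occurs exactly when the class contains all matroids representable over the prime subfield.

Our upper bound loses one logarithm in Proposition 2 and another in Theorem 4. We have no example showing that either loss is necessary for these classes. Can the first case of Theorem 1 be improved to a constant? On the lower bound side, our exponent $1/4$ for representable matroids is smaller than the exponent $1/3$ obtained in [2] for general matroids, and the correct exponent for binary matroids remains to be determined.

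Finally, the symmetrized rank functions of binary matroids are exactly the cut-rank functions of bipartite graphs. Do the cut-rank functions in every proper vertex-minor-closed class of graphs admit polylogarithmic hypergraph approximations?
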